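# A Short Proof that the Logarithmic Decomposition Refines the I-Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite outcome space, the logarithmic decomposition of Down and Mediano represents a random variable by the sets of outcomes on which it is not constant, and gives each such set a signed weight. Their main theorem says that these weights add up to Yeung's $I$-measure on every region of an $I$-diagram. We prove this in a few lines, for any number of variables, directly from the definitions. Once a single outcome of probability $p$ is given the auxiliary weight $p\log p$, the sets on which $X$ is constant have total weight $-H(X)$, and the theorem follows by multiplying out an indicator function. We deduce their separation of the Dyadic and Triadic systems without evaluating any individual weight. The same device reduces their theorem on the signs of the weights to the mean value theorem, and corrects the sign stated there for derivatives.

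## I. Introduction

### A. Background

Following Hu [6], Yeung [10] attached sets $\tilde X_1,\dots,\tilde X_r$ to random variables $X_1,\dots,X_r$, together with a signed measure $I$ under which unions have the size of joint entropies. These sets are formal symbols. Down and Mediano [2], [3] replaced them with concrete sets $\Delta X_i$, built from a finite outcome space $\Omega$, and defined one signed measure $\mu$ for all variables on $\Omega$. Their main theorem [3, Section IV-A] is that the two constructions agree:

$$I(R)=\mu(\Delta R)$$

for every region $R$, where $\Delta R$ is obtained by writing $\Delta X_i$ in place of $\tilde X_i$. We call this the **consistency theorem**.

### B. Relation to the Poisson decomposition and other earlier work

We know of two earlier routes to the consistency theorem.

The proof in [2], [3] starts with an identity for merging two outcomes. An induction extends it to a law for partitions, which gives the case of one variable. Mutual information is then treated by extending $\mu$ to formal sums. The general case is left to a second induction, which is not written out.

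The other route goes through the Poisson decomposition of Li [8], which applies to general probability spaces. Li defines a set function on tuples of outcomes from the arrival times of a Poisson process. He proves that it is finitely additive, evaluates it on variables and on events, and recovers the formula for $\mu$ by inclusion-exclusion [8, Propositions 3 and 8–12].

Li's work is the closest to ours. The idea that an event $E$ should have measure $P(E)\log P(E)$ is his, as is the observation that these values cancel the entropy of a partition [8, Proposition 10 and the discussion after it]. Our observation is that on a finite space this requires no construction: it is the definition of $\mu$ with one term moved across the equals sign.

The other ingredients are familiar. Both earlier proofs sort the sets on which a variable is constant by the value it takes. The passage from joint variables to unions appears for pairs of outcomes in Ellerman [5], and for tuples in [8]. Multiplying out indicators is the classical method of inclusion-exclusion [9], and the mean value theorem for finite differences is also classical.

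### C. Main contributions

Section II fixes the notation, and Section III-A defines $\mu$ and rearranges the definition into equation (3). In Section IV we prove the consistency theorem from that equation alone, for every finite probability space and every region. The proof treats all regions at once. It needs no merging law, induction, formal sums or stochastic process, and no formula for an individual atom.

Down and Mediano also describe their separation of the Dyadic and Triadic systems as a main result [3, Section VII]. Their proof reports two values without deriving them. In Section V we obtain both values from the consistency theorem.

Section III-B gives a short proof of their sign theorem, with a correction. The proof of the consistency theorem does not depend on it. Two routine arguments from that subsection are placed in the appendix.

## II. Information spaces on a finite set of outcomes

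Throughout, $\Omega$ is a finite set with a probability measure $P$, and a variable is any function on $\Omega$. Outcomes of probability zero are allowed. We write

$$h(t)=t\log_2 t,\qquad h(0)=0,$$

so that $H(X)=-\sum_x h(P(X=x))$. For $J\subseteq\{1,\dots,r\}$, let $X_J=(X_i)_{i\in J}$. The variable $X_\varnothing$ is constant.

**Definition 1** ([3]). An **atom** is a set $S\subseteq\Omega$ with at least two elements, and its **degree** is $|S|$. The set of all atoms is $\Delta\Omega$. The **content** of a variable $X$ is

$$\Delta X=\{S\in\Delta\Omega: X\text{ is not constant on }S\}.$$

**Definition 2** ([10]). Let $\tilde X_1,\dots,\tilde X_r$ be the sets of a Venn diagram. A **region** $R$ is given by an expression in these sets using unions, intersections and differences. The **$I$-measure** is the signed measure on regions for which

$$I\Big(\bigcup_{i\in J}\tilde X_i\Big)=H(X_J)\qquad\text{for all }J\subseteq\{1,\dots,r\}.\tag{1}$$

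We write $\Delta R\subseteq\Delta\Omega$ for the same expression evaluated at $\Delta X_1,\dots,\Delta X_r$. The next section supplies the measure of this set.

## III. Construction of the signed measure

### A. Giving weight to single outcomes

Merging all outcomes of an event $E$ lowers the entropy of $\Omega$ by $h(P(E))-\sum_{\omega\in E}h(P(\omega))$. This is an entropy loss in the sense of Baez, Fritz and Leinster [1]. Down and Mediano distribute it over the atoms inside $E$.

**Definition 3** ([3]). The **interior loss** $\mu$ is defined on atoms, recursively in the degree, by

$$\sum_{S\subseteq E,\ |S|\ge2}\mu(S)=h(P(E))-\sum_{\omega\in E}h(P(\omega))\qquad(E\subseteq\Omega).\tag{2}$$

Both sides vanish when $|E|\le1$. For $C\subseteq\Delta\Omega$, put $\mu(C)=\sum_{S\in C}\mu(S)$.

The last sum in (2) has one term for each singleton in $E$, and singletons are exactly the nonempty sets missing on the left. We therefore set

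$$\nu(S)=\begin{cases}\mu(S)&\text{if }|S|\ge2,\\ h(P(\omega))&\text{if }S=\{\omega\}.\end{cases}$$

Equation (2) now reads

$$\sum_{\varnothing\ne S\subseteq E}\nu(S)=h(P(E)).\tag{3}$$

No atom has changed its weight, so $\nu$ and $\mu$ agree on every subset of $\Delta\Omega$.

**Example 4.** Let $\Omega=\{1,2,3,4\}$ be uniform, and let $X$ have partition $\{\{1,3\},\{2,4\}\}$. Each singleton has weight $-\frac12$ and each pair has weight $\frac12$. The variable $X$ is constant on four singletons and two pairs, whose weights add up to $-1=-H(X)$.

### B. Properties of the measure $\mu$

Equations (2) and (3) make sense for nonnegative masses with any total. We write $\mu(p_1,\dots,p_n)$ for the interior loss of an atom whose outcomes have masses $p_1,\dots,p_n$.

Let $D_pf(t)=f(t+p)-f(t)$. Inclusion-exclusion applied to (3) gives, for $n\ge2$,

$$\mu(p_1,\dots,p_n)=\sum_{T\subseteq\{1,\dots,n\}}(-1)^{n-|T|}\,h\Big(\sum_{i\in T}p_i\Big)=(D_{p_1}\cdots D_{p_n}h)(0).\tag{4}$$

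The first equality recovers [3, Lemma 14]. The second says that an interior loss is a finite difference of $h$. In particular it vanishes if any $p_i$ is zero. Otherwise its sign is given by the following classical fact.

**Lemma 5.** *Let $f$ be continuous on $[x,\infty)$ and smooth on $(x,\infty)$, and let $q_1,\dots,q_k>0$ with $k\ge1$. Then for some $\xi>x$,*

$$(D_{q_1}\cdots D_{q_k}f)(x)=q_1\cdots q_k\,f^{(k)}(\xi).$$

**Theorem 6** (Signs). *Let $n\ge2$ and $x,p_2,\dots,p_n>0$. Then*

$$(-1)^n\mu(x,p_2,\dots,p_n)>0,$$

*and for every $m\ge1$,*

$$(-1)^{m+n-1}\,\frac{\partial^m\mu}{\partial x^m}(x,p_2,\dots,p_n)>0.$$

*Proof.* For $k\ge2$ and $t>0$,

$$h^{(k)}(t)=\frac{(-1)^k(k-2)!}{t^{k-1}\ln2}.\tag{5}$$

By (4) and Lemma 5, $\mu$ is a positive multiple of a value of $h^{(n)}$. For $m\ge1$, differentiating (4) gives

$$\frac{\partial^m\mu}{\partial x^m}=(D_{p_2}\cdots D_{p_n}h^{(m)})(x),$$

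which by Lemma 5 is a positive multiple of a value of $h^{(m+n-1)}$. ∎

**Remark 7.** In [3, Theorem 18] the sign is printed as $(-1)^{m+n}$ for all $m\ge0$. This is right for $m=0$, but must be reversed for $m\ge1$. For instance, $\partial_x\mu(x,p)=\log_2\frac{x+p}{x}$ is positive, as the proof in [3] itself records. The conclusion of [2] anticipates a proof by convexity. The argument above is of this kind, since it uses only the signs of the higher derivatives of $h$.

The limits and the bound on magnitudes in [3, Section III-B] follow in the same way.

**Corollary 8.** *Let $n\ge3$ and $p_2,\dots,p_n>0$. As $x$ runs from $0$ to $\infty$, the quantity $|\mu(x,p_2,\dots,p_n)|$ increases continuously and strictly from $0$, with limit $|\mu(p_2,\dots,p_n)|$.*

## IV. Quantities of information

We now come to the main theorem. Its proof uses only (1), which defines $I$, and (3), which defines $\mu$.

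**Theorem 9** (Consistency; Down and Mediano). *Let $X_1,\dots,X_r$ be variables on a finite probability space, and let $R$ be any region of their $I$-diagram. Then*

$$I(R)=\sum_{S\in\Delta R}\mu(S).$$

*Proof.* For nonempty $S\subseteq\Omega$, let $k_X(S)$ be $1$ if $X$ is constant on $S$, and $0$ otherwise. Thus $k_X(S)$ counts the values $x$ for which $S\subseteq\{X=x\}$. Summing (3) over these events gives

$$\sum_{S\neq\varnothing}\nu(S)\,k_X(S)=\sum_x h(P(X=x))=-H(X).\tag{6}$$

Write the indicator of $\tilde X_i$ as $1-u_i$. Intersection, union and difference act on indicators as $fg$, $f+g-fg$ and $f-fg$. Multiplying out, with $u_i^2=u_i$, expresses the indicator of $R$ as a polynomial

$$F(u)=\sum_J\lambda_J\prod_{i\in J}u_i .$$

All three operations send $(0,0)$ to $0$, so $\sum_J\lambda_J=F(1,\dots,1)=0$. Hence $F=-\sum_J\lambda_J\big(1-\prod_{i\in J}u_i\big)$. The bracket is the indicator of $\bigcup_{i\in J}\tilde X_i$, so (1) gives

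$$I(R)=-\sum_J\lambda_JH(X_J).$$

The indicator of $\Delta R$ is the same polynomial evaluated at $u_i=k_{X_i}$, and it vanishes on singletons. A tuple is constant exactly when each of its entries is, so $\prod_{i\in J}k_{X_i}=k_{X_J}$. By (6),

$$\sum_{S\in\Delta R}\mu(S)=\sum_J\lambda_J\sum_{S\ne\varnothing}\nu(S)\,k_{X_J}(S)=-\sum_J\lambda_JH(X_J)=I(R).\qquad∎$$

**Example 10.** The proof gives a rule for calculation: expand the indicator and replace each monomial $\prod_{i\in J}u_i$ by $-H(X_J)$. For an intersection, $(1-u_1)(1-u_2)=1-u_1-u_2+u_1u_2$ becomes

$$\mu(\Delta X_1\cap\Delta X_2)=H(X_1)+H(X_2)-H(X_1,X_2)=I(X_1;X_2).$$

For a difference, $(1-u_1)u_2$ becomes

$$\mu(\Delta X_1\setminus\Delta X_2)=H(X_1,X_2)-H(X_2)=H(X_1\mid X_2).$$

**Remark 11.** The only properties of $h$ used in this proof are $h(0)=h(1)=0$. Taking $h(t)=(t^d-t)/(d-1)$ with $d>0$ and $d\ne1$, Theorem 9 therefore holds when both (1) and (2) are written for the Tsallis entropy of order $d$.

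## V. The Dyadic and Triadic systems

Let $a,b,c$ be independent fair bits on a finite outcome space. Up to relabelling, the two systems of James and Crutchfield [7] are as follows.

| System | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| Dyadic | $(a,b)$ | $(b,c)$ | $(c,a)$ |
| Triadic | $(a,c)$ | $(b,c)$ | $(a\oplus b,c)$ |

In both systems one variable has entropy $2$, while any two or all three have joint entropy $3$. Their $I$-measures therefore coincide, and both have co-information $I(X;Y;Z)=3\cdot2-3\cdot3+3=0$. Down and Mediano separate them using the following set.

**Definition 12** ([3]). For $C\subseteq\Delta\Omega$, let $R_2(C)$ consist of the members of $C$ that contain a member of $C$ of degree two.

**Theorem 13** (Down and Mediano). *Let $C=\Delta X\cap\Delta Y\cap\Delta Z$. Then $\mu(R_2(C))=0$ for the Dyadic system, and $\mu(R_2(C))=1$ for the Triadic system.*

*Proof.* Since $C$ is closed under taking supersets, $R_2(C)$ consists of all atoms containing a pair that belongs to $C$.

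*Triadic system.* A pair on which $c$ changes belongs to $C$. If $c$ is constant on a pair and both $X$ and $Y$ change, then $a$ and $b$ both flip, so $Z$ does not change. The pairs in $C$ are thus exactly those on which $c$ changes. Hence $R_2(C)=\Delta c$, which has measure $H(c)=1$ by Theorem 9.

*Dyadic system.* An atom $S$ belongs to $C$ exactly when at least two of the three bits vary on it. Suppose, by symmetry, that $a$ and $b$ do. Choose two outcomes of $S$ that differ in $a$. If they agree in $b$, choose a third with the other value of $b$; it differs in $a$ from one of the first two. In either case $S$ contains a pair on which both bits change, and this pair belongs to $C$. Hence $R_2(C)=C$, which has measure $I(X;Y;Z)=0$ by Theorem 9. ∎

**Remark 14.** One may instead take $\Omega$ to be the full product of the three alphabets. This only adds outcomes of probability zero. Atoms containing them have measure zero by (4), so the two values are unchanged.

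The choice of a pair in the Dyadic case is an instance of the fact that the content of a mutual information is generated in degree two [4]. The bit $c$ in the Triadic case is the Gács–Körner common variable, which James and Crutchfield had already found to separate the two systems [7].

## VI. Conclusion

### A. Main contributions

Giving a weight to single outcomes turns the definition of the interior loss into equation (3). Summed over the events of a partition, this equation gives minus the entropy, and the consistency theorem follows by linearity. Inverted, it gives a finite difference of $t\log t$, and the signs follow from the mean value theorem. The two values separating the Dyadic and Triadic systems turn out to be a co-information and the entropy of one bit.

### B. Limitations

We have worked on finite outcome spaces, which is where [3] constructs its signed measure space. We have not treated the limiting constructions for continuous variables in [3], nor the general probability spaces covered by [8]. Apart from the corrected sign and the extension in Remark 11, the statements above are due to Down and Mediano, and the contribution lies in the proofs.

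## Appendix: Proofs for Section III-B

### Proof of Lemma 5

Differences commute with differentiation. The mean value theorem, applied to $D_{q_2}\cdots D_{q_k}f$ on $[x,x+q_1]$, therefore gives some $x_1>x$ with

$$(D_{q_1}\cdots D_{q_k}f)(x)=q_1\,(D_{q_2}\cdots D_{q_k}f')(x_1).$$

The function $f'$ satisfies the hypotheses at $x_1$, so the step can be repeated until no differences remain. ∎

### Proof of Corollary 8

Put $g=D_{p_2}\cdots D_{p_n}h$. By (4),

$$\mu(x,p_2,\dots,p_n)=g(x)-g(0),\qquad g(0)=\mu(p_2,\dots,p_n).$$

The first expression is continuous in $x$ and vanishes at $x=0$. By Theorem 6, it has the same strict sign as its derivative for $x>0$, so its absolute value increases strictly. Finally, Lemma 5 gives $g(x)=p_2\cdots p_n\,h^{(n-1)}(\xi)$ for some $\xi>x$. Since $n-1\ge2$, equation (5) shows that $g(x)\to0$ as $x\to\infty$. ∎
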